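# Clustering a Union of Low-Rank Tensor Spaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the tensor space clustering theorem of Ashraphijuo and Wang (2020), with its original constants. A few entries of any two subtensors determine their tensor space. Averaging over the translates of these entries shows that each random sample removes, in expectation, a fixed fraction of the remaining ambiguity. Using this fact once for the transcendence degree and once for the logarithm of a field degree gives unique completability, and clustering follows. The subtensors on which a candidate space is tested are specified independently of the sampling pattern, as the original argument implicitly requires. We show that the theorem is false without this convention. The same method also proves the probabilistic completion theorems for nested tensor spaces.

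**Keywords:** CP decomposition, union of tensor spaces, clustering with missing data, unique completability, field extensions.

## 1. Introduction

Suppose that each subtensor of a multi-way dataset lies in one of several unknown spaces spanned by a few rank-one tensors, and that most entries are missing. A clustering method proposes a space that agrees with many of the partially observed subtensors. One would like to conclude that this is one of the true spaces and that it picks out exactly one cluster. Pimentel-Alarcón and Nowak (2016) studied this question for matrices. For tensors, the main theorem of Ashraphijuo and Wang (2020, Theorem 17) gives a sufficient number of samples per subtensor, linear in the rank and logarithmic in the dimensions.

Their proof imports a unique completion theorem from (Ashraphijuo and Wang, 2017), and most of the difficulty lies there. In this paper we prove the clustering theorem, including the completion result behind it, using linear algebra, basic facts about field extensions, and Markov's inequality. No lemma of either paper is used.

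One point in the statement needs care. As printed, it does not say whether the subtensors fitted by the candidate may be selected after the sampling pattern is seen. Its proof applies to them a probability bound for one fixed tensor, and so treats them as specified in advance. We prove the theorem in this sense, with all its conclusions, while allowing the candidate space to depend arbitrarily on the observations. Under the other reading the statement is false. We give a counterexample, and a larger sample size under which that reading also holds.

Section 2 collects three elementary lemmas. Section 3 describes the model and earlier work. Section 4 proves the clustering theorem. Section 5, which is not needed for clustering, treats the completion problem, and Section 6 concludes.

## 2. Preliminaries

We consider $d$-way tensors of size $n_1\times\dots\times n_d$ with $d\ge3$ (for $d=2$, see Remark 9). Put

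$$m=d-1,\qquad n=\max_{i\le m}n_i,\qquad \sigma=\sum_{i\le m}n_i,\qquad X=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_m}.$$

Fixing the last index of a tensor gives a *column* $u\in\mathbb R^X$, and the elements of $X$ are *positions*. A *structured column* has the form $a_1\otimes\dots\otimes a_m$. A tensor has CP rank at most $r$ exactly when its columns can be written as

$$u_j=\sum_{t=1}^r\theta_{jt}\,s_t,\qquad s_t=a_1^t\otimes\dots\otimes a_m^t. \tag{1}$$

The *parameters* are the entries of the $a_i^t$ and the coefficients $\theta_{jt}$. Each tensor entry is a polynomial of degree $d$ in them. They are *generic* if they are algebraically independent over $\mathbb Q$, which holds with probability one for independent continuous draws. Logarithms without a subscript are natural, and $0<\epsilon<1$.

**Definition 1** *A subspace of $\mathbb R^X$ is defined over a field $F\subseteq\mathbb R$ if it has a basis with entries in $F$.*

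By Gaussian elimination, imposing homogeneous linear equations with coefficients in $F$ on such a subspace gives a subspace defined over $F$.

**Lemma 2** *Let $s_1,\dots,s_r$ be generic structured columns with span $\mathcal T$. For any distinct positions $x^1,\dots,x^r$, the matrix $[s_t(x^j)]$ is invertible. Consequently, if $\mathcal T$ is defined over $F$ and $r$ entries of $u\in\mathcal T$ lie in $F$, then all entries of $u$ lie in $F$.*

**Proof** The $r!$ terms of the determinant are distinct monomials in the parameters, so it is nonzero. For the second claim, expand $u$ in a basis with entries in $F$. The $r$ given entries form an invertible linear system over $F$ for the coefficients. ∎

**Lemma 3** *Let the entries of a tensor be polynomials over $\mathbb Q$ in generic parameters. Suppose that all entries lie in the field generated by the sampled entries. Then any parameter values, generic or not, that reproduce the sampled entries reproduce the whole tensor.*

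**Proof** Let $y$ be the list of sampled entries. Each entry $v$ satisfies $Q(y)v=R(y)$ for polynomials $Q,R$ over $\mathbb Q$ with $Q(y)\ne0$. By genericity this is a polynomial identity in the parameters. At any parameter values giving the same $y$, the entry therefore equals $R(y)/Q(y)$. ∎

The last lemma is a form of Bézout's inequality. We include the classical counting proof.

**Lemma 4** *Let $P$ be a list of $M$ generic parameters, and let $F\subseteq L\subseteq\mathbb Q(P)$ be fields. If $F$ is generated by polynomials in $P$ of degree at most $d$, and $L$ is algebraic over $F$, then $[L:F]\le d^M$.*

**Proof** Choose a transcendence basis $f$ of $F$ among its generators. Extend it by members $z$ of $P$ to a transcendence basis $(f,z)$ of $\mathbb Q(P)$. Since $z$ is algebraically independent over $L$,

$$[L:F]=[L(z):F(z)]\le[\mathbb Q(P):\mathbb Q(f,z)]=:D.$$

Clearing denominators, choose a basis of the last extension consisting of polynomials, of degree at most $\gamma$, say. Their products with the monomials of degree at most $t$ in $(f,z)$ are linearly independent over $\mathbb Q$ and have degree at most $dt+\gamma$ in $P$. Hence $D\binom{t+M}{M}\le\binom{dt+\gamma+M}{M}$, and $t\to\infty$ gives $D\le d^M$. ∎

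## 3. Problem Statements, Main Results And Earlier Approaches

### 3.1. Problem Statements

Let $\mathcal S_1,\dots,\mathcal S_K$ be distinct subsets of a family of generic structured columns, of sizes $1\le r_1\le\dots\le r_K$. They may be disjoint, overlapping or nested. Let $\mathcal T_k$ be the span of $\mathcal S_k$. The *source* $\mathcal I_k$ consists of $c_k$ linear combinations of $\mathcal S_k$, and all parameters are jointly generic. The data tensor $\mathcal U$ consists of these $n_d=\sum_kc_k$ columns.

Column $j$ is sampled on a set $\omega_j\subseteq X$. Given their sizes, the sets $\omega_j$ are uniform, and independent of each other and of the data. This is the law obtained by sampling each entry with probability $p$ and conditioning on the number of samples in each column. All probabilities below refer to the sampled positions.

A space $\bar{\mathcal T}$ *fits* column $j$ if one of its elements agrees with that column on $\omega_j$. In the clustering problem the sources of the columns are unknown, and we ask whether a space that fits many columns is a true space. In the completion problem the sources are known and the sets $\mathcal S_k$ are nested, and we ask whether the samples determine $\mathcal U$.

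### 3.2. Summary of Results and Main Steps of Analysis

| Step | Result |
|---|---|
| Any two columns of a rank-$r$ source, read on any translate of a set of at most $r\sigma$ positions, determine its space. | Lemma 5 |
| Therefore random samples shrink the expected ambiguity geometrically. | Lemma 6 |
| One round of samples leaves finitely many possibilities, and a second leaves one. | Lemma 7 |
| A candidate that fits enough columns contains a true space, and so equals it. | Theorem 8 |

### 3.3. Earlier Approaches

The only earlier argument we know for the clustering theorem is the original one. Its completion input (Ashraphijuo and Wang, 2017) uses a canonical CP decomposition, a constraint tensor, a combinatorial criterion for algebraic independence, and estimates showing that random patterns meet the criterion. Lemmas 12 and 14–16 of (Ashraphijuo and Wang, 2020) then exclude completions of smaller rank. We need none of these steps, and Lemma 3 handles smaller ranks automatically. This also avoids their Lemma 15, which fails for the system $xy=1$, $x=c$: that system is infeasible for exactly one value of $c$.

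Hamaguchi and Tanigawa (2024) obtain a sharper, asymptotic uniqueness bound for tensors with equal dimensions and constant rank and order. They use rigidity theory and identifiability theorems for secant varieties. Király and Theran (2013) obtain finite completability on general varieties from coherence and concentration inequalities. Neither result gives the theorem considered here.

Several of our ingredients are known.

- Lemma 5 adapts Jennrich's diagonalization (Harshman, 1970; Leurgans et al., 1993). Completion from selected fibers or two slices appears in (Sørensen and De Lathauwer, 2019; Haselby et al., 2023).
- Treating completion through algebraic dependence of entries follows Király et al. (2015).
- For transcendence degree, Lemma 6 is a variant of random sampling in matroids (Karger, 1998). Its one-step estimate is familiar from greedy submodular maximization (Nemhauser et al., 1978).
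- For matrices, Hariri (2026, Section 19.1) combines successive drops in dimension with an exponential bound on a list of candidates.

The step we have not seen elsewhere is to run the same sampling argument on the logarithm of the field degree, which turns finiteness into uniqueness.

## 4. Tensor Space Clustering: Main Results

### 4.1. Useful Results on Tensor Completion

**Two Columns Determine the Space**

For $r\le\min_{i\le m}n_i$, let $B_r$ be the set of positions that differ in at most one coordinate from one of $(1,\dots,1),\dots,(r,\dots,r)$. Then $|B_r|\le r\sigma$.

**Lemma 5** *Let $u=\sum_{t\le r}\theta_ts_t$ and $u'=\sum_{t\le r}\theta'_ts_t$ have generic parameters, and let $z\in X$. If a field $F\subseteq\mathbb R$ contains the entries of $u$ and $u'$ on $B_r+z$, then $\mathcal T=\operatorname{span}(s_1,\dots,s_r)$ is defined over $F$.*

**Proof** Relabel the indices so that $z=0$. Let $Y_i$ be the $n_i\times r$ matrix with $Y_i(v,j)=u(j,\dots,j,v,j,\dots,j)$, where $v$ is in place $i$. Define $Y_i'$ from $u'$ in the same way. Both have entries in $F$, and

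$$Y_i=A_i\operatorname{diag}(\theta)\,C_i,\qquad Y_i'=A_i\operatorname{diag}(\theta')\,C_i,$$

where $A_i=[a_i^1|\dots|a_i^r]$ and $C_i(t,j)=\prod_{i'\ne i}a_{i'}^t(j)$. The matrix $A_i$ has rank $r$, and $C_i$ is invertible by Lemma 2 with dimension $i$ omitted. So $Y_i$ and $A_i$ have the same column space $V_i$. Moreover, the matrix $W_i=Y_i'(Y_i^\top Y_i)^{-1}Y_i^\top$ has entries in $F$ and satisfies $W_iY_i=Y_i'$, that is,

$$W_ia_i^t=\lambda_ta_i^t,\qquad\lambda_t=\theta_t'/\theta_t.$$

The space $V=V_1\otimes\dots\otimes V_m$ is defined over $F$. Acting along dimension $i$, $W_i$ multiplies the basis vector $a_1^{t_1}\otimes\dots\otimes a_m^{t_m}$ of $V$ by $\lambda_{t_i}$. Since the $\lambda_t$ are distinct,

$$\mathcal T=\{v\in V:\ W_1v=\dots=W_mv\},$$

and these equations have coefficients in $F$. ∎

**Random Samples Remove the Ambiguity**

For fields $F\subseteq L$, let $\delta(L/F)$ denote either the transcendence degree or $\log_2[L:F]$. In both cases $\delta$ is additive in towers and takes no value in $(0,1)$. Also, $\delta(F(y)/F)$ cannot increase when $F$ is enlarged. Adjoining elements one at a time therefore gives

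$$\delta\big(F(y_1,\dots,y_s)/F\big)\le\sum_{i=1}^s\delta\big(F(y_i)/F\big). \tag{2}$$

**Lemma 6** *Let $L$ be generated over $F_0$ by the entries of $u_1,\dots,u_c\in\mathbb R^X$, with $\delta(L/F_0)<\infty$. Let $\emptyset\neq B\subseteq X$ and $1\le h\le c$. Suppose that the entries of any $h$ of these columns on any translate $B+z$ generate $L$ over $F_0$. Draw $q$ positions in each column, all independently and uniformly, and obtain $F_1$ by adjoining the corresponding entries to $F_0$. Then*

$$\Pr\big[\delta(L/F_1)>0\big]\le\delta(L/F_0)\exp\left(-\frac{(c-h+1)\,q}{h|B|}\right).$$

**Proof** Reveal the draws one at a time, and let $F$ be the field generated over $F_0$ so far. While fewer than $(c-h+1)q$ draws have been revealed, there is a set $H$ of $h$ columns that each have an unrevealed draw. By (2), for every $z\in X$,

$$\delta(L/F)\le\sum_{j\in H}\sum_{x\in B}\delta\big(F(u_j(x+z))/F\big).$$

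Average over $z$. Each $x+z$ is uniform on $X$, so some $j\in H$ satisfies

$$\frac1{|X|}\sum_{x\in X}\delta\big(F(u_j(x))/F\big)\ge\frac{\delta(L/F)}{h|B|}.$$

Reveal the next draw of this column. It is uniform, because $j$ depends only on draws already revealed. By additivity, the conditional expectation of the new value of $\delta(L/F)$ is at most $1-1/(h|B|)$ times the old value.

After $(c-h+1)q$ steps the expectation is at most the stated bound, and the remaining draws cannot increase it. Since $\delta>0$ implies $\delta\ge1$, Markov's inequality finishes the proof. ∎

**Unique Completability**

**Lemma 7** *Let $r\le\frac16\min_{i\le m}n_i$. Consider a generic tensor of the form (1) with $c=r\sigma+1$ columns, each having at least $l>6r$ samples. With probability at least $1-n^3m^{3/2}e^{-l/5}$, it is the only tensor of CP rank at most $r$ with these sampled entries.*

**Proof** We may take $l$ to be an integer. Put $q=\lfloor(l-r)/2\rfloor$. Generate each $\omega_j$ by taking a uniform $r$-element set, then two rounds of $q$ independent uniform draws, and finally uniform new positions until the required size is reached. This procedure is invariant under permutations of $X$, so it gives the correct law.

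Let $L$ be the field generated by all entries, and $F_0$ the field generated by the first $r$ samples of every column. Let $F_1$ and $F_2$ be the fields reached after the two rounds. By Lemmas 5 and 2, the hypothesis of Lemma 6 holds over $F_0$, and hence over $F_1$, with $h=2$ and $B=B_r$. Its exponential factor is at most $e^{-q/2}$.

There are $M=r(\sigma+c)$ parameters, so $L$ has transcendence degree at most $M$. By Lemma 6, $L$ is algebraic over $F_1$ except with probability at most $Me^{-q/2}$.

When it is algebraic, Lemma 4 gives $\log_2[L:F_1]\le M\log_2d$. By Lemma 6 for the logarithm of the degree, $F_2=L$ except with conditional probability at most $M(\log_2d)e^{-q/2}$.

If $F_2=L$, Lemma 3 gives uniqueness. So the failure probability is at most $M\log_2(2d)\,e^{-q/2}$. From $M\le3r^2\sigma\le n^3m/12$ and $\log_2(2m+2)\le2\sqrt m$ we get

$$M\log_2(2d)\le n^3m^{3/2}/6. \tag{3}$$

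Finally, $q/2\ge(l-r-1)/4\ge l/5-1/4$ and $e^{1/4}<6$. ∎

### 4.2. Conditions on Tensor Space Clustering

The next result is Theorem 17 of (Ashraphijuo and Wang, 2020), with the independence convention made explicit. Their further assumptions $\min_{i\le m}n_i>200$ and $c_k\ge K(r_K+2)\sigma$ are not needed.

**Assumptions for Theorem 8:** *Suppose that $r_K\le\frac16\min_{i\le m}n_i$ and that every column has at least $l$ samples, where*

$$l>\max\left\{27\log\frac{2n}{\epsilon}+9\log\frac{8r_K(d-1)}{\epsilon}+18,\ 6r_K\right\}. \tag{4}$$

*Let $J$ be a set of at least $K(r_K+2)\sigma$ columns, specified independently of the sampled positions.*

**Theorem 8** *With probability at least $1-\epsilon$, the following holds for every span $\bar{\mathcal T}$ of $r_1$ structured columns that fits the columns in $J$. There is an index $k_0$ with $r_{k_0}=r_1$ and $\bar{\mathcal T}=\mathcal T_{k_0}$, and the columns of $\mathcal U$ fitted by $\bar{\mathcal T}$ are exactly the $c_{k_0}$ columns of $\mathcal I_{k_0}$.*

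**Proof** Some source $\mathcal I_{k_0}$ contributes at least $(r_K+2)\sigma$ columns to $J$. Fix $r_{k_0}\sigma+1$ of them. By (4), $l/5\ge\log(n^3m^{3/2}/\epsilon)$, so the conclusion of Lemma 7 holds for these columns with probability at least $1-\epsilon$. Assume that it does.

The elements of $\bar{\mathcal T}$ that fit these columns form a completion of rank at most $r_1\le r_{k_0}$. They are therefore the true columns, which span $\mathcal T_{k_0}$. Thus $\mathcal T_{k_0}\subseteq\bar{\mathcal T}$. Since $\dim\bar{\mathcal T}\le r_1\le r_{k_0}=\dim\mathcal T_{k_0}$, the two spaces are equal and $r_{k_0}=r_1$. In particular, $\bar{\mathcal T}$ fits all of $\mathcal I_{k_0}$.

Now let $u\in\mathcal I_k$ with $k\ne k_0$. As $r_k\ge r_{k_0}$, there is some $s\in\mathcal S_k\setminus\mathcal S_{k_0}$. Restrict all columns to $r_1+1$ sampled positions of $u$. Then $\det[\mathcal S_{k_0}|u]$ is a linear form in the coefficients of $u$, in which the coefficient of $s$ is multiplied by $\det[\mathcal S_{k_0}|s]$. The latter is nonzero by Lemma 2. By genericity $\det[\mathcal S_{k_0}|u]\ne0$, so $\bar{\mathcal T}$ does not fit $u$. ∎

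**Remark 9** *For $d=2$, any $r$ complete columns span their space. In Lemma 7 take $h=r$ and $B=X$. The exponential factor is again at most $e^{-q/2}$, so Theorem 8 holds in this case too.*

**Remark 10** *The identity $\bar{\mathcal T}=\mathcal T_{k_0}$ uses only that each source is generic on its own. The relation between different spaces enters in the last paragraph, to ensure that $\mathcal T_k|_{\omega_j}\not\subseteq\mathcal T_{k_0}|_{\omega_j}$ for each column $j$ of $\mathcal I_k$. That condition is also necessary for the conclusion.*

The set $J$ may depend on the data. For example, it may be a cluster proposed by any algorithm from an earlier, independent batch of samples. It cannot be selected using the samples on which it is tested.

**Example 1** Take $d=3$, $K=2$, $r_1=r_2=1$, $n_1=n_2=n=10^8$, $c_1=c_2=24n$ and $\epsilon=0.1$. Let every column have between $650$ and $2000$ samples. The right side of (4) is less than $642$, and $K(r_K+2)\sigma=12n$. So all numerical assumptions of the original theorem hold.

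Let $a\otimes a'$ span $\mathcal T_1$. Fix $u\in\mathcal I_2$, and let $R$ be the set of first coordinates of its sampled positions. These first coordinates are distinct except with probability at most $\binom{2000}{2}/n\le0.02$. When they are distinct, put $\bar a(x_1)=u(x_1,x_2)/a'(x_2)$ for each sampled position $(x_1,x_2)$ of $u$, and put $\bar a=a$ outside $R$.

The span of $\bar a\otimes a'$ fits $u$. It also fits every column of $\mathcal I_1$ that has no sample with first coordinate in $R$. A given column has such a sample with probability at most $2000^2/n=0.04$. By Markov's inequality, more than half of $\mathcal I_1$ does so with probability at most $0.08$. Hence, with probability at least $0.9$, one candidate fits $12n$ columns of $\mathcal I_1$ together with a column of $\mathcal I_2$.

Fixing the candidate in advance, instead of $J$, does not help. The wrong space spanned by $(a+e_1)\otimes a'$ fits every column of $\mathcal I_1$ with no sample at first coordinate $1$. With probability above $0.99$, this is at least half of $\mathcal I_1$.

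With more samples, the restriction on $J$ can be removed.

**Corollary 11** *In the assumptions for Theorem 8, replace (4) by $l>6r_K$ and*

$$l\ge5\log(n^3m^{3/2}/\epsilon)+5(r_K\sigma+1)\log n_d.$$

*Then, with probability at least $1-\epsilon$, the conclusion holds for all sets $J$ of at least $K(r_K+2)\sigma$ columns simultaneously.*

**Proof** Apply Lemma 7 to every set of $r_k\sigma+1$ columns within every source $\mathcal I_k$. There are at most $n_d^{\,r_K\sigma+1}$ such sets. Take a union bound and argue as in Theorem 8. ∎

A sample size of order $n$ is unavoidable here. Consider Example 1 with arbitrary $n$, and suppose that each column has at most $n/2$ samples. By averaging, some first coordinate $v$ is avoided by half of $\mathcal I_1$, and $(a+e_v)\otimes a'$ spans a wrong space that fits those columns.

## 5. Union of Tensor Spaces Completion: Probabilistic Analysis

Now let $\mathcal S_k=\{s_1,\dots,s_{r_k}\}$, $r_0=0$ and $\Delta_k=r_k-r_{k-1}\ge0$. A *completion* is a tensor of this nested form, with arbitrary parameters, that agrees with the samples. The next theorem gives uniqueness under the assumptions that Ashraphijuo and Wang (2020, Theorem 42) use for finiteness, so it also implies their Theorem 43. We read their rank condition, printed as $r_k\le n_k/6$, as applying to all of $n_1,\dots,n_m$.

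**Theorem 12** *Suppose that $d\ge3$, $\min_{i\le m}n_i>200$, $r_K\le\frac16\min_{i\le m}n_i$, and $c_k\ge\Delta_k(\sigma-r_k-d+2)$ for all $k$. Let every column have at least $l$ samples, where*

$$l>\max\left\{27\log\frac n\epsilon+9\log\frac{2K(d-1)\max_k\Delta_k}{\epsilon}+18,\ 6r_K\right\}. \tag{5}$$

*Then $\mathcal U$ is the only completion, with probability at least $1-\epsilon$.*

**Proof** By Lemmas 2 and 3, it suffices to show that every $\mathcal T_k$ is defined over the field generated by the samples. For this purpose we may discard sources with $\Delta_k=0$.

Fix $k$, write $r=r_k$, $\rho=r_{k-1}$ and $\Delta=\Delta_k$, and take $c=\Delta(\sigma-r-m+1)$ columns of $\mathcal I_k$. Generate their samples as in Lemma 7. Let $F_0$ be generated by the first $r$ samples of each and, if $k>1$, by two complete columns of $\mathcal I_{k-1}$. By Lemma 5, $\mathcal T_{k-1}$ is then defined over $F_0$. Let $L$ be generated over $F_0$ by all entries of the $c$ columns. We claim that the hypothesis of Lemma 6 holds with $h=2$ and

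$$B=B_\Delta\cup\{(v,\Delta+1,\dots,\Delta+1):1\le v\le r\}.$$

For $k=1$ this follows from Lemmas 5 and 2. For $k>1$, relabel so that $z=0$, and let $F\supseteq F_0$ contain the entries on $B$ of two of the columns. For either one, $u=\sum_t\theta_ts_t$, form the $r\times(\Delta+1)$ matrix

$$Z(u)=[u(v,j,\dots,j)]_{v,j}=\sum_{t\le r}\theta_t\,\alpha_t\gamma_t^\top,$$

where $\alpha_t(v)=a_1^t(v)$ and $\gamma_t(j)=\prod_{i\ge2}a_i^t(j)$. Its entries lie in $F$. By Lemma 2, the $\alpha_t$ are independent, and so are any $\Delta+1$ of the $\gamma_t$.

The space $V=\operatorname{span}(\alpha_1,\dots,\alpha_\rho)$ is defined over $F$, since it is spanned by the columns of $Z(y)$ as $y$ runs through any basis of $\mathcal T_{k-1}$. The condition $Z(u)w\in V$ says that $\gamma_t^\top w=0$ for all $t>\rho$. It therefore has a nonzero solution $w$ with entries in $F$, and $\gamma_t^\top w\ne0$ for $t\le\rho$.

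It follows that $\sum_{t\le\rho}\theta_ts_t$ is the unique $y\in\mathcal T_{k-1}$ with $Z(y)w=Z(u)w$, so its entries lie in $F$. Subtract this part from each of the two columns and apply Lemma 5 with rank $\Delta$. This shows that $\mathcal T_k$ is defined over $F$, and Lemma 2 proves the claim.

Since $r\le\sigma/12$ and $m<\sigma/200$, we have $c-1\ge0.91\Delta\sigma$ and $|B|\le\frac{13}{12}\Delta\sigma$. The exponential factor in Lemma 6 is thus at most $e^{-0.42q}$, and $0.42q\ge l/6-1/4$. At most $r(\sigma+c+2)\le3r^2\sigma$ parameters are involved, so (3) still holds. The two rounds in the proof of Lemma 7 give $F_2=L$ except with probability at most $n^3m^{3/2}e^{-l/6}$, which is at most $\epsilon/K$ by (5).

With probability at least $1-\epsilon$ this succeeds for every $k$. By induction on $k$, using Lemmas 5 and 2, every $\mathcal T_k$ is then defined over the field generated by the samples, and all entries of $\mathcal I_k$ lie in that field. ∎

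## 6. Conclusions

The clustering theorem follows from one diagonalization and one averaging argument used twice. The same argument gives the probabilistic guarantees for completing nested spaces. We neither use nor address the deterministic criteria of (Ashraphijuo and Wang, 2020).

Example 1 shows that, at a logarithmic number of samples per column, fitting many freely selected columns does not certify a candidate. We leave open whether a candidate that fits the largest possible number of columns must be correct at that sampling rate.
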